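# Estimating the Optimal Value in Decentralized Linear-Quadratic Planning Is BQP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for reinforcement learning query a simulator in superposition, which is possible when its source code is available. A classical algorithm can read the same code, and then sample complexity lower bounds no longer apply to it. We exhibit a standard class of planning problems in which a superpolynomial quantum speedup survives this objection, unless quantum computation is classically easy in general.

The class is linear-quadratic control with random coefficients. The coefficients are driven by independent, uncontrolled Markov chains, and each action sees a prescribed part of their history. If the gain from actions to tracking errors is at most $\kappa$ and the target has norm at most $1$, our algorithm estimates the optimal value and the optimal first action to error $\epsilon$ from $\widetilde O(\kappa/\epsilon)$ simulated episodes. This holds for any number of states, and no quantum random access memory is needed.

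For polynomially bounded $\kappa$ and $1/\epsilon$, we prove that the source-code version of the problem is complete for promise-BQP. Hardness holds for two agents with scalar actions who toss fair coins and share the results after a delay. It also holds for one agent with a finite observation window. In the black-box model, classical algorithms unconditionally need $2^{\Omega(\kappa)}$ samples. The speedup does not extend to executing an entire near-optimal policy, which we show takes $2^{\Omega(\kappa)}$ quantum samples.

## 1 Introduction

Wang, Sundaram, Kothari, Kapoor and Roetteler [WSK+21] showed that a quantum computer can solve a tabular Markov decision process (MDP) with fewer calls to a simulator than any classical algorithm. Their lower bounds cap the saving at a quadratic one. They asked whether larger speedups exist for special classes of problems, or when only a few entries of the solution are wanted.

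Their justification of the model raises a second question. They obtain the quantum simulator by compiling the source code of a classical one. A classical competitor should then receive that code too, and it need not treat the code as a black box. No separation in sample complexity, however large, limits such a competitor.

We address both questions with one completeness theorem. We identify a class of planning problems, defined without reference to quantum mechanics or number theory, whose optimal values are exactly as hard to estimate as the outcomes of quantum computations. States and actions have polynomial dimension, so an episode is easy to simulate classically. The difficulty comes from decisions that must predict one another using different information.

### 1.1 Problem Setup

The environment contains $J$ *sources*. These are independent Markov chains on a finite set $\mathcal S$, with known initial states, and actions do not affect them. We write $\omega$ for their joint history over $H$ steps. A *generative model* takes a state $s$ and samples a successor from $p(\cdot|s)$. One episode therefore costs $JH$ calls.

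There is also a physical state $x_t\in\mathbb R^d$, with $x_0=0$, and a vector $u_t$ of actions at each time. The dynamics and total cost are

$$
x_{t+1}=A_tx_t+B_tu_t,\qquad \sum_{t=0}^{H}\Big(|C_tx_t+D_tu_t-y_t|^2+|u_t|^2\Big). \tag{1}
$$

The matrices and the targets $y_t$ are known functions of the source histories up to time $t$. Additive disturbances and a nonzero initial state can be absorbed into the targets.

Let $m$ be the total number of scalar actions over all times. An *information pattern* assigns a number $\ell_{ij}\le t$ to each scalar action $i$, taken at time $t$, and each source $j$. Action $i$ may depend only on the first $\ell_{ij}$ transitions of each source $j$. A *policy* is a choice of such a function for every $i$. In particular, actions cannot be used to send signals. Two familiar patterns are the following.

* **Delayed sharing.** There are two agents and two sources. Each agent sees its own source at once and the other source after $\Delta$ steps. Neither forgets anything.
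* **Finite window.** One agent receives independent signals, each modeled as a source, and acts on the most recent ones only.

Stacking all actions into $u\in\mathbb R^m$ turns the cost in (1) into $|M(\omega)u-y(\omega)|^2+|u|^2$. Throughout, we assume that for a known $\kappa\ge1$,

$$
\|M(\omega)\|\le\kappa\quad\text{and}\quad |y(\omega)|\le1\qquad\text{for every }\omega. \tag{2}
$$

For example, if every matrix in (1) has norm at most $1$, we may take $\kappa=H+1$. We write $u^*$ for the optimal policy and $v^*\in[0,1]$ for its expected cost. A *first action* is a scalar action taken at time $0$. Its optimal value is a single number.

### 1.2 Main Results

Table 1 lists our results. BQP and BPP always denote the classes of promise problems.

| Goal | Classical samples | Quantum samples | Given the source code |
|---|---|---|---|
| $v^*$, to error $1/400$ | $2^{\Omega(\kappa)}$ [Theorem 4] | $\widetilde O(JH\kappa)$ [Theorem 2] | BQP-complete [Theorem 3] |
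| First action, to error $1/(400\sqrt\kappa)$ | $2^{\Omega(\kappa)}$ [Theorem 4] | $\widetilde O(JH\kappa^{1.5})$ [Theorem 2] | BQP-complete [Theorem 3] |
| Execute a $10^{-6}$-optimal policy | $2^{\Omega(\kappa)}$ [Theorem 5] | $2^{\Omega(\kappa)}$ [Theorem 5] | not studied |

*Table 1. Upper bounds hold for every instance satisfying (2). Sample lower bounds hold for delayed sharing with $J=2$ and $H=O(\kappa)$. Completeness is for polynomially bounded $\kappa$.*

The algorithm makes no assumption on the transition probabilities or on the numbers $\ell_{ij}$. Its dependence on $\kappa$ and $\epsilon$ is optimal up to a logarithm (Proposition 1). The classical exponent for $v^*$ is also tight up to a logarithm when $m$ is polynomial in $\kappa$ (Appendix A).

The hard instances of Theorem 3 hide nothing. The sources toss fair coins, and every coefficient is an explicit affine function of at most one coin. A polynomial-time classical algorithm for their values would simulate every quantum computation, and so would factor integers.

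Our hardness proofs need two decisions each of which knows something that the other does not. We claim no hardness for a single agent that remembers everything it has seen.

### 1.3 Technical Overview

**Conditional expectations from the simulator.** An optimal action is a linear function of the conditional expectations of the errors it affects. The optimality conditions thus form a linear system, with one unknown for each action and each observation. There are exponentially many unknowns.

We store a function of $\omega$ in the amplitudes of a superposition of episodes. To condition on an observation, we run the simulator backward over the unobserved part of the episode, project onto blank registers, and run it forward again. This works even when the simulator leaves garbage behind. The system has condition number $O(\kappa)$, so quantum matrix inversion solves it.

> **Algorithm 1: SolveTeam**
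>
> **Input:** an instance satisfying (2), an error $\epsilon$, a failure probability $\delta$, and a function $c(\omega)\in\mathbb R^m$ with $|c(\omega)|\le1$.
> **Output:** estimates of $v^*$ and $\mathbb E[c^{\mathsf T}u^*]$.
>
> 1. Build the conditional expectation operator from the generative model (Lemma 2).
> 2. Use it to block-encode the operator $K$ of (3), and then $K^{-1}/2$.
> 3. Estimate the inner products of $K^{-1}(y,0)$ with $(y,0)$ and with $(0,c)$.

**Policies as quantum states.** A decision in $\mathbb R^2$ that depends on $n-1$ fair coins is a vector in $\mathbb R^{2^n}$. We read it as an $n$-qubit state, with one qubit for each coin and one for the coordinate index. Suppose that $u$ knows a coin $\alpha$ but not $\beta$, while $u'$ knows $\beta$ but not $\alpha$. The convex cost

$$
(u'[\alpha]-u[\beta])^2
$$

vanishes identically exactly when $u'$ is the state $u$ with two qubits relocated. Repeating this step brings any qubit into the coordinate index, where a $2\times2$ matrix can act on it. A chain of such costs therefore encodes a circuit.

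**Why two agents suffice.** Under delayed sharing, there is a period in which each agent knows all of its own coins and a growing prefix of the other's. The two coin sequences then behave as two stacks, and together they form a tape. The chain of decisions alternates between the agents as the head moves along this tape.

### 1.4 Related Work

The tabular bounds of [WSK+21] have been improved and extended in [ADL25, LHA+25, Dor26]. Quantum algorithms for nested expectations [SWB26] and stochastic game trees [RIW+26] give quadratic speedups at fixed depth. These speedups are all polynomial.

Dunjko, Liu, Wu and Taylor [DLWT17] obtained exponential separations by planting oracle problems in an environment. Jerbi et al. [JGM+21] used the discrete logarithm in a similar way. Their quantum agents are designed for the planted structure, whereas Algorithm 1 handles every instance of its class.

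Quantum algorithms for linear-quadratic control appear in [Kro24, CLY+24, HAG+26]. They gain in the dimension of the physical state, using sparse or block-encoded access to very large matrices. Our matrices have polynomial size, and the large object is the space of policies.

Our optimality conditions are those of Radner's theory of teams [Rad62]. Delayed sharing goes back to Witsenhausen [Wit71]. General decentralized planning is NEXP-complete [BGIZ02]. Theorem 3 places a convex subclass at BQP.

Harrow, Hassidim and Lloyd [HHL09] proved that sparse matrix inversion is BQP-complete. We use their paradigm in the form of [GSLW19], and we use the Feynman–Kitaev idea of penalizing deviations from a circuit's history [KSV02]. Projecting onto the output of a sampler is familiar from quantum walks [Sze04]. The main new step is the realization of the history penalty by convex costs on a few real actions, with the information pattern doing the work of moving qubits.

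## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $u[i]$ for a coordinate. Coordinates of $\mathbb R^2$ are indexed by $\{0,1\}$. Vector-valued functions of $\omega$ have the inner product $\langle a,b\rangle=\mathbb E[a^{\mathsf T}b]$. The symbol $\|\cdot\|$ denotes the associated norm, and the operator norm for matrices. A *coin* is a uniform random bit, independent of all other coins.

### 2.2 Control Preliminaries

For a function $u(\omega)\in\mathbb R^m$, let $(\Pi u)[i]$ be the conditional expectation of $u[i]$ given what action $i$ observes. Then $\Pi$ is the orthogonal projector onto the space of policies. Let $M$ act by pointwise multiplication, and define

$$
K=\begin{pmatrix}I&M\Pi\\-\Pi M^{\mathsf T}&I\end{pmatrix}. \tag{3}
$$

This is the identity plus a skew-symmetric operator, so its singular values are at least $1$.

**Lemma 1.** *The optimal policy is unique. With $e^*=y-Mu^*$, we have*

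$$
(e^*,u^*)=K^{-1}(y,0),\qquad v^*=\langle y,e^*\rangle.
$$

*If $u$ is a randomized action vector and $\mathbb E[u|\omega]$ is a policy, then the expected cost of $u$ is at least $v^*+\mathbb E|u-u^*|^2$.*

*Proof.* The expected cost is strongly convex, so it has a unique minimizer among policies. The first-order condition is $u^*=\Pi M^{\mathsf T}e^*$. Together with the definition of $e^*$, this says that $K(e^*,u^*)=(y,0)$. It also gives

$$
\langle y,e^*\rangle=\|e^*\|^2+\langle u^*,\Pi M^{\mathsf T}e^*\rangle=\|e^*\|^2+\|u^*\|^2=v^*.
$$

The expected cost of $u$ equals

$$
v^*+2\big\langle u^*-M^{\mathsf T}e^*,\ \mathbb E[u|\omega]-u^*\big\rangle+\mathbb E|u-u^*|^2+\mathbb E|M(u-u^*)|^2 .
$$

The inner product vanishes by the first-order condition. ∎

Since $\|K^{-1}\|\le1$ for every $M$, changing each $M(\omega)$ by at most $\eta$ in norm changes $K^{-1}$ by at most $\eta$. We may therefore round all coefficients to inverse polynomial precision.

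### 2.3 Quantum Preliminaries

We use the oracle of [WSK+21], without the action register.

**Definition 1 (Quantum generative model).** A quantum generative model is a unitary $\mathcal G$ with

$$
\mathcal G\,|s\rangle|0\rangle|0\rangle=|s\rangle\sum_{s'}\sqrt{p(s'|s)}\,|s'\rangle|\psi_{s,s'}\rangle,
$$

where the unit vectors $|\psi_{s,s'}\rangle$ are arbitrary garbage. A quantum sample, or call, is a possibly controlled use of $\mathcal G$ or $\mathcal G^\dagger$.

A classical sampling circuit can be compiled into such a $\mathcal G$ with linear overhead [WSK+21, Appendix A].

**Definition 2 (Block-encoding).** A unitary block-encodes a matrix $Z$ if $Z$ is its block with all ancilla qubits in the state $|0\rangle$.

## 3 Analysis of the Quantum Algorithm

### 3.1 Matrix Inversion and Amplitude Estimation

**Theorem 1 ([GSLW19, BHMT02]).** *Let $\eta,\delta\in(0,1/2)$ and $\lambda\ge2$.*

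1. *Suppose that $Z$ is square with all singular values at least $1$, and that we have a block-encoding of $Z/\lambda$. A matrix within $\eta$ of $Z^{-1}/2$ can be block-encoded with $O(\lambda\log(\lambda/\eta))$ uses of it and its inverse.*
2. *For a unitary $W$, the number $\operatorname{Re}\langle0|W|0\rangle$ can be estimated to error $\eta$, with probability $1-\delta$, from $O(\eta^{-1}\log(1/\delta))$ controlled uses of $W$ and $W^\dagger$.*

*Both constructions have polynomial overhead in gates and in classical preprocessing.*

### 3.2 Analysis of SolveTeam

Allocate a state register and a garbage register to each of the $JH$ transitions. Let $|\omega\rangle$ hold the states of $\omega$ together with the corresponding garbage vectors. These vectors are orthonormal. If $\mu$ is the distribution of $\omega$, then

$$
\iota(a)=\sum_{\omega,i}\sqrt{\mu(\omega)}\,a(\omega)[i]\;|\omega\rangle|i\rangle
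$$

defines an isometry on vector-valued functions.

**Lemma 2.** *There is an orthogonal projector $\widehat\Pi$ with $\widehat\Pi\iota=\iota\Pi$ that can be block-encoded with $2JH$ calls.*

*Proof.* Fix an action $i$. Its observed transitions form a prefix of each source. Let $\mathcal G_i$ generate the remaining transitions in time order, starting from blank registers.

For a value $o$ of the observed prefixes, let $\Lambda_o$ project the observed state registers onto $o$, acting as the identity on their garbage. Let $|\sigma_o\rangle$ be the state that $\mathcal G_i$ then produces in the unobserved registers. The sources are independent and Markov, so $|\sigma_o\rangle$ has amplitudes $\sqrt{\mu(\omega|o)}$. On blank inputs, $\mathcal G_i$ is the isometry $\sum_o\Lambda_o\otimes|\sigma_o\rangle$. Hence

$$
P_i:=\mathcal G_i\,(I\otimes|0\rangle\langle0|)\,\mathcal G_i^\dagger=\sum_o\Lambda_o\otimes|\sigma_o\rangle\langle\sigma_o| .
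$$

Write $|o\rangle$ for the observed states with their garbage. For a scalar function $a$,

$$
P_i\,\iota(a)=\sum_o\sqrt{\mu(o)}\Big(\sum_\omega\mu(\omega|o)\,a(\omega)\Big)|o\rangle|\sigma_o\rangle=\iota\big(\mathbb E[a|o]\big).
$$

Set $\widehat\Pi=\sum_iP_i\otimes|i\rangle\langle i|$. To block-encode it, apply $\mathcal G_i^\dagger$, flip an ancilla unless the unobserved registers are blank, and apply $\mathcal G_i$. Each transition needs two calls, controlled on whether action $i$ observes it. ∎

**Theorem 2 (Correctness and complexity of SolveTeam).** *Assume (2). Let $\epsilon,\delta\in(0,1/2)$, and let $c$ be a known function with $|c(\omega)|\le1$. With probability at least $1-\delta$, SolveTeam estimates $v^*$ and $\mathbb E[c^{\mathsf T}u^*]$ to error $\epsilon$. It makes*

$$
O\big(JH\,\kappa\,\epsilon^{-1}\log(\kappa/\epsilon)\log(1/\delta)\big)
$$

*calls. Suppose that the transitions, the coefficients and $c$ are given by classical circuits. Then the gate count is polynomial in their sizes, the dimensions in (1), $J$, $H$, $\kappa$, $1/\epsilon$ and $\log(1/\delta)$.*

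Taking $c$ to be a standard basis vector gives any first action.

*Proof.* Let $\widehat M$ read $\omega$ from the state registers and multiply the index register by $M(\omega)$. Then $\widehat M\iota=\iota M$, and likewise for the transpose. By (2), $\widehat M/\kappa$ has a block-encoding that makes no calls.

Define $\widehat K$ by (3), using $\widehat M$ and $\widehat\Pi$. It is the identity plus a skew-Hermitian operator on the whole register space, so its singular values are at least $1$. By Lemma 2, $\widehat K\iota=\iota K$, and therefore $\widehat K^{-1}\iota=\iota K^{-1}$.

A linear combination of the identity and the skew part block-encodes $\widehat K/(1+\kappa)$ with $O(JH)$ calls. Theorem 1 then block-encodes $\widehat K^{-1}/2$, to error $\epsilon/4$, with $O(JH\kappa\log(\kappa/\epsilon))$ calls.

Since $|y(\omega)|\le1$, we can prepare a state whose component with a flag qubit equal to $0$ is $\iota(y,0)$. To do so, generate one episode and rotate the index and flag registers. The same holds for $\iota(0,c)$. Use separate flags for the two sides of each inner product. We obtain unitaries whose all-zero matrix entries are within $\epsilon/4$ of

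$$
\tfrac12\langle(y,0),K^{-1}(y,0)\rangle=\tfrac12v^*,\qquad
\tfrac12\langle(0,c),K^{-1}(y,0)\rangle=\tfrac12\mathbb E[c^{\mathsf T}u^*].
$$

The equalities are Lemma 1. Estimate each entry to error $\epsilon/4$ and double the result.

It remains to count gates. Given $\omega$, a reversible classical circuit can compute $M(\omega)$, a unitary dilation of $M(\omega)/\kappa$, and a decomposition of that dilation into two-level rotations. We apply the rotations and uncompute. The matrices have polynomial dimension, and inverse polynomial precision suffices. The rotations for $y$ and $c$ are implemented in the same way. ∎

## 4 Lower Bounds

In the *source-code problem*, the input consists of the information pattern and classical circuits for the transitions and coefficients. The dimensions, $J$, $H$, $\kappa$ and $1/\epsilon$ are given in unary, and (2) is promised. Given a threshold $\theta$, we must decide whether $v^*\le\theta-\epsilon$ or $v^*\ge\theta+\epsilon$, promised that one of these holds.

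**Theorem 3 (Completeness).** *The source-code problem is BQP-complete. It remains BQP-hard when $\epsilon=1/400$, the sources toss fair coins, the $A_t,B_t,y_t$ are deterministic, and each entry of $C_t,D_t$ is affine in at most one coin. This holds for each of the following patterns:*

1. *two agents with scalar actions and delayed sharing, with polynomial delay and state dimension;*
2. *one agent with scalar actions and a window of polynomial length, with constant state dimension.*

*The same statements hold for an optimal first action in place of $v^*$, with $\epsilon=1/(400\sqrt\kappa)$.*

**Theorem 4 (Classical sample lower bound).** *For each $n\ge3$ there is a family of two-agent delayed-sharing instances with scalar actions, $H=4n$, $d=O(n)$ and $\kappa\le6n$, with the following property. Any classical algorithm that estimates $v^*$ to error $1/400$, with probability $2/3$, makes $\Omega(2^{n/2}/n)$ calls. There is also such a family for estimating an optimal first action to error $1/(400\sqrt\kappa)$.*

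By Theorem 2, $O(n^2\log n)$ quantum calls estimate the value of these instances.

We say that a procedure *executes a policy* if, in an episode with history $\omega$, it produces actions $u$ such that $\mathbb E[u|\omega]$ is a policy. This includes agents that share a precomputation and then use private quantum computers.

**Theorem 5 (Executing a policy).** *On the first family of Theorem 4, any procedure that executes a policy with expected cost at most $v^*+10^{-6}$ on every instance makes $\Omega(2^{n/4})$ quantum calls in the worst case, counting precomputation.*

### 4.1 Relays

All three theorems use one construction. In this section, each action observes a set of coins, and a *decision* is a pair of scalar actions with the same observations.

**Definition 3 (Relay).** A relay consists of disjoint decisions $u_0,\dots,u_T$ and sets $X_0,\dots,X_T$ of $n-1$ coins each. Here subscripts give the position in the relay, not the time. Decision $u_k$ observes $X_k$, and possibly other coins. Each consecutive pair is joined by a link of one of two kinds, with a residual $\rho_k$.

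* **Gate link.** We have $X_k=X_{k-1}$, and $O_k$ is an orthogonal $2\times2$ matrix that depends only on $X_k$. The residual is $\rho_k=u_k-O_ku_{k-1}$.
* **Swap link.** The set $X_k$ is obtained from $X_{k-1}$ by removing a coin $\alpha$ and adding a different coin $\beta$. Decision $u_{k-1}$ does not observe $\beta$, and $u_k$ does not observe $\alpha$. The residual is $\rho_k=\sqrt2\,(u_k[\alpha]-u_{k-1}[\beta])$.

With $\varphi=(1,1)/\sqrt2$, the cost of the relay is

$$
\sum_{k=0}^T|u_k|^2+T^2\sum_{k=1}^T|\rho_k|^2+\big|\sqrt T\,u_0-\varphi/2\big|^2+\big|\sqrt T\,u_T-\varphi/2\big|^2. \tag{4}
$$

Actions outside the relay pay only their squares, so they are zero at the optimum. We have $|\rho_k|^2\le4|u_{k-1}|^2+4|u_k|^2$, which gives $\|M(\omega)\|^2\le8T^2+T$. Also $|y|^2=1/2$. Thus (2) holds with $\kappa=3T$.

Let $\mathcal H_k$ be the space of $\mathbb R^2$-valued functions of $X_k$. Multiplying all values by $2^{-(n-1)/2}$ identifies $\mathcal H_k$ isometrically with the real states of $n$ qubits. One qubit is stored in each coin, and one is stored in the coordinate index, which we call the *register*. The constant function $\varphi$ is $|+\rangle^{\otimes n}$.

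Each link defines an orthogonal map $U_k:\mathcal H_{k-1}\to\mathcal H_k$. A gate link applies $O_k$ to the register, controlled by the other qubits. For a swap link, let $\xi$ denote the coins common to both sets and put

$$
(U_ka)(\beta,\xi)[\alpha]=a(\alpha,\xi)[\beta].
$$

This writes the register into the coin $\beta$ and loads the coin $\alpha$ into the register. Finally, set

$$
V_k=U_k\cdots U_1,\qquad V_0=I,\qquad \Phi=\langle\varphi,V_T\varphi\rangle.
$$

For first actions we use a variant. In a *rooted relay*, $u_0=z\varphi$ for a single action $z$ taken at time $0$. We put $X_0=\emptyset$, $\mathcal H_0=\mathbb R\varphi$ and $\rho_1=u_1-u_0$, and $U_1$ is the inclusion of $\mathcal H_0$ in $\mathcal H_1$. The other links are as before. Prepending such a root to a relay increases $T$ by one and leaves $\Phi$ unchanged. The bound $\kappa=3T$ still holds.

We first show that the extra coins seen by a decision are of no use to it.

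**Lemma 3.** *In a relay or a rooted relay, $u_k^*\in\mathcal H_k$ for every $k$. For decisions in these spaces, $\mathbb E|\rho_k|^2=\|u_k-U_ku_{k-1}\|^2$.*

*Proof.* Given a policy $u$, let $\bar u_k=\mathbb E[u_k|X_k]$. This is again a policy. Fix a link and let $Y=X_{k-1}\cup X_k$.

By Definition 3, the only coins of $Y$ that $u_k$ observes are those of $X_k$. Independence of the coins gives $\mathbb E[u_k|Y]=\bar u_k$. Similarly, $\mathbb E[u_{k-1}|Y]=\bar u_{k-1}$. The coefficients of $\rho_k$ depend only on $Y$, so the residual of $\bar u$ is $\mathbb E[\rho_k|Y]$.

By Jensen's inequality, replacing $u$ by $\bar u$ does not increase $\mathbb E|\rho_k|^2$. It does not increase the expectations of the other terms of (4) either. The first claim follows from uniqueness of the optimum.

The second claim is immediate for gate links and for the root link. For a swap link,

$$
\mathbb E|\rho_k|^2=\mathbb E_\xi\,\frac12\sum_{\alpha,\beta\in\{0,1\}}\Big(u_k(\beta,\xi)[\alpha]-u_{k-1}(\alpha,\xi)[\beta]\Big)^2=\|u_k-U_ku_{k-1}\|^2 .\qquad∎
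$$

Let $Q$ be the symmetric matrix, indexed by $0,\dots,T$, of the quadratic form

$$
\frac1T\sum_{k=0}^Ta_k^2+T\sum_{k=1}^T(a_k-a_{k-1})^2+a_0^2+a_T^2 .
$$

Its inverse $\Theta=Q^{-1}$ depends only on $T$ and can be computed in polynomial time.

**Lemma 4.** *We have $\Theta_{k0}\ge1/30$ for every $k$. In a relay,*

$$
v^*=\frac12-\frac{\Theta_{00}+\Theta_{TT}}4-\frac{\Theta_{0T}}2\,\Phi,\qquad
u_k^*=\frac{\Theta_{k0}V_k\varphi+\Theta_{kT}V_kV_T^{\mathsf T}\varphi}{2\sqrt T}. \tag{5}
$$

*In a rooted relay,*

$$
z^*=\frac{\Theta_{00}+\Theta_{0T}\Phi}{2\sqrt T}. \tag{6}
$$

*Proof.* The matrix $Q$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. Put $r_k=\Theta_{k0}$, so that $Qr=(1,0,\dots,0)$. For $k\ge1$, summing rows $k$ through $T$ gives

$$
T(r_{k-1}-r_k)=\frac1T\sum_{j\ge k}r_j+r_T .
$$

Thus $r$ is nonincreasing, and the right side is at most $2r_k$. It follows that $r_0\le(1+2/T)^Tr_T\le e^2r_T$. Summing all rows gives

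$$
1=\frac1T\sum_jr_j+r_0+r_T\le4r_0 .
$$

Hence $r_k\ge1/(4e^2)>1/30$.

By Lemma 3, we may restrict to $u_k\in\mathcal H_k$. In a relay each $V_k$ is orthogonal, so write $\sqrt T\,u_k=V_ka_k$ with $a_k\in\mathcal H_0$. Put $b=V_T^{\mathsf T}\varphi$. The expectation of (4) becomes

$$
\sum_{k,l}Q_{kl}\langle a_k,a_l\rangle-\langle a_0,\varphi\rangle-\langle a_T,b\rangle+\frac{1+\|b\|^2}4 . \tag{7}
$$

Its minimizer is $a_k=(\Theta_{k0}\varphi+\Theta_{kT}b)/2$. Since $\|b\|=1$ and $\langle\varphi,b\rangle=\Phi$, this proves (5).

In a rooted relay the $V_k$ are only isometries. Write $\sqrt T\,u_k=V_ka_k+w_k$, with $w_k$ orthogonal to the range of $V_k$. Then $U_kw_{k-1}$ is also orthogonal to that range. The expected cost therefore splits into (7) and terms that do not involve the $a_k$. So the optimal $a_0$ is unchanged. Now $b=\Phi\varphi$, which gives (6). ∎

### 4.2 Realizing a Circuit

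A *step* is a real orthogonal gate on one target qubit, which may depend on the computational basis values of the other qubits. Real one-qubit gates and CNOT gates are steps.

**Lemma 5.** *Let $W$ be a product of $w\ge1$ steps on $n\ge2$ qubits. For each pattern in Theorem 3, there is an instance of (1) whose cost is that of a relay with $T=O(nw)$ and*

$$
\Phi=\langle+|^{\otimes n}\,W\,|+\rangle^{\otimes n}.
$$

*Each gate link applies the identity or a step of $W$. The relay can also be rooted.*

*Proof.* **Delayed sharing.** Let $P=2w$. At times $P,2P,\dots,(n-1)P$, source 1 tosses coins $L_1,\dots,L_{n-1}$ and source 2 tosses coins $R_1,\dots,R_{n-1}$. Set $\Delta=nP$ and $H=2nP$.

For $0\le j<n$, call the times in $[\Delta+jP,\ \Delta+(j+1)P)$ *block $j$*. During block $j$:

* agent 1 knows all the $L$ coins and, among the $R$ coins, exactly $R_1,\dots,R_j$;
* agent 2 knows all the $R$ coins and, among the $L$ coins, exactly $L_1,\dots,L_j$.

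In every block, the $P$ scalar actions of an agent supply $w$ decisions.

For a *head position* $h\in\{1,\dots,n\}$, let

$$
X^h=\{L_1,\dots,L_{h-1}\}\cup\{R_1,\dots,R_{n-h}\}.
$$

At this position, qubit $h$ is stored in the register. A qubit $j<h$ is stored in $L_j$, and a qubit $j>h$ is stored in $R_{n+1-j}$.

Choose an unused decision $a^h$ of agent 1 in block $n-h$, and an unused decision $b^h$ of agent 2 in block $h-1$. Both observe $X^h$, and we assign that set to both. A *sweep* is the chain

$$
b^n\ \overset{\text{gate}}{\longrightarrow}\ a^n\ \overset{\text{swap}}{\longrightarrow}\ b^{n-1}\ \overset{\text{gate}}{\longrightarrow}\ a^{n-1}\ \overset{\text{swap}}{\longrightarrow}\ \cdots\ \overset{\text{swap}}{\longrightarrow}\ b^1\ \overset{\text{gate}}{\longrightarrow}\ a^1 .
$$

The swap from $a^h$ to $b^{h-1}$ has $\alpha=L_{h-1}$ and $\beta=R_{n-h+1}$. Decision $a^h$ does not observe $\beta$, and $b^{h-1}$ does not observe $\alpha$, as Definition 3 requires. The swap writes qubit $h$ into $R_{n+1-h}$ and loads qubit $h-1$. It therefore moves the head and leaves the $n$-qubit state unchanged. The gate link at position $h$ can apply any step with target $h$.

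The conditions on a swap link are symmetric, so a sweep can also be traversed in reverse. Concatenate $w$ sweeps in alternating directions, joined by identity gate links. Apply the $j$th step of $W$ during the $j$th sweep. This gives a relay with $T=2nw-1$ and the required $\Phi$.

Let the physical state record all past actions, and charge the link and endpoint terms of (4) at time $H$. This has the form (1). For a rooted relay, let $z$ be the action of agent 1 at time $0$.

**Finite window.** Toss coin $j$ at time $4j$. Let the agent observe the coins tossed in the last $4(n-1)$ time steps, including the current one. For $j\ge n-1$, its four actions at times $4j,\dots,4j+3$ observe exactly coins $j-n+2,\dots,j$.

Group these actions into two consecutive decisions, joined by a gate link. Join the second decision to the first decision of the next group by a swap link. Its $\alpha$ is coin $j-n+2$ and its $\beta$ is coin $j+1$.

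The coins act as a queue of $n-1$ qubits. Each swap appends the register to the queue and loads the oldest qubit. Every qubit thus visits the register once in any $n$ consecutive groups, so $nw$ groups suffice.

Charge each term of (4) at the time of the last action it involves. The physical state then needs only the previous three actions. For a rooted relay it also stores the action $z$ taken at time $0$. ∎

The two-agent instance is unchanged if the agents also share their actions with delay $\Delta$. Each shared action is a function of coins that the recipient already knows.

### 4.3 Proofs of the Main Lower Bounds

*Proof of Theorem 3.* Membership in BQP follows from Theorem 2.

CNOT and real one-qubit gates are universal for BQP [Shi03]. Given a circuit over these gates, run it, copy the negation of its output to a fresh qubit, and run it backward. The all-zero matrix entry of the resulting circuit equals the original acceptance probability. Conjugating by Hadamard gates shows that it is BQP-hard to decide whether $\langle+|^{\otimes n}W|+\rangle^{\otimes n}$ is at least $2/3$ or at most $1/3$.

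Apply Lemma 5, whose construction takes polynomial time. By Lemma 4, the values in the two cases lie on opposite sides of a computable threshold. Each is at distance at least

$$
\frac16\cdot\frac{\Theta_{0T}}2\ge\frac1{360}
$$

from it. This exceeds $1/400$ and leaves room for rounding. For a rooted relay, (6) gives distance at least $1/(360\sqrt T)>1/(400\sqrt\kappa)$.

Finally, $u[\alpha]=(1-\alpha)u[0]+\alpha u[1]$, and the matrix $O_k$ of a CNOT is affine in its control coin. So each entry of $C_t$ and $D_t$ is affine in at most one coin. ∎

*Proof of Theorem 4.* Let $\nu=n-2$. For $f,g:\{0,1\}^\nu\to\{\pm1\}$, define

$$
\Phi_{f,g}=2^{-3\nu/2}\sum_{a,b\in\{0,1\}^\nu}f(a)(-1)^{a\cdot b}g(b).
$$

Aaronson and Ambainis [AA15] proved that distinguishing $\Phi_{f,g}\ge3/5$ from $|\Phi_{f,g}|\le1/100$, with bounded error, takes $\Omega(2^{\nu/2}/\nu)$ classical queries to $f$ and $g$.

Use the delayed-sharing construction with a single sweep, so that $P=2$, $H=4n$ and $T=2n-1$. Choose the gates as follows.

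* At head position $n$, apply $f(L_2,\dots,L_{n-1})\,I$.
* At positions $n-1,\dots,2$, apply the Hadamard gate.
* At position $1$, apply $g(R_{n-1},\dots,R_2)\,I$.

Qubits $1$ and $n$ stay in the state $|+\rangle$. On the other qubits we apply the signs $f$, the Hadamard transform, and the signs $g$. Hence $\Phi=\Phi_{f,g}$.

We place $f$ and $g$ in the transition probabilities. The state of each source holds a clock and its coins so far. On its last toss, source 1 also appends $f(L_2,\dots,L_{n-1})$ to its state, and source 2 appends the corresponding value of $g$. The coefficients read these signs, so they are fixed, known functions of $\omega$.

An agent sees a sign only when it sees the coins that determine it. The space of policies is therefore the same as before. A call to the generative model can be simulated with at most one query to $f$ or $g$, even if the caller chooses the random seed.

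By (5), the values in the two cases differ by at least $0.59/60>2/400$. This proves the bound for $v^*$. For a first action, root the relay and use (6). In both families, $\kappa=3T\le6n$. ∎

*Proof of Theorem 5.* Take $g\equiv1$ and choose $f$ uniformly at random. Suppose that the procedure makes at most $q$ calls.

By Lemma 1, $\sum_k\mathbb E|u_k-u_k^*|^2\le10^{-6}$. There are $n\ge T/2$ indices $k$ in $\{n,\dots,T\}$, so one of them satisfies

$$
T\,\mathbb E|u_k-u_k^*|^2\le2\cdot10^{-6}.
$$

Only the first link depends on $f$. Hence the term $V_kV_T^{\mathsf T}\varphi=U_{k+1}^{\mathsf T}\cdots U_T^{\mathsf T}\varphi$ in (5) is known. Subtracting it and rescaling turns $u_k$ into an estimate of $V_k\varphi$. The mean squared error is at most $60^2\cdot2\cdot10^{-6}<0.01$.

The first $k$ links contain $j\ge\lfloor(n-1)/2\rfloor$ Hadamard gates. Put $N=2^j$. For each outcome of the coins, each of the two coordinates of $V_k\varphi$ has the form $Z/\sqrt2$, where

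$$
Z=N^{-1/2}(\zeta_1+\dots+\zeta_N)
$$

and the $\zeta_i$ are values of $f$ at distinct points, multiplied by fixed signs.

By averaging, we can fix the coins and a coordinate so that the resulting estimate $\widehat Z$ satisfies $\mathbb E(\widehat Z-Z)^2\le0.01$. The expectation is over $f$ and the procedure. Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$. Therefore

$$
\mathbb E[\operatorname{sgn}(\widehat Z)\,Z]\ge\mathbb E|Z|-2\,\mathbb E|\widehat Z-Z|>\frac13 .
$$

With the coins fixed, the entire episode is a quantum algorithm that makes $O(q+1)$ queries to $f$. Let $F(\tau)$ be the expectation of $\operatorname{sgn}(\widehat Z)$ when the $\zeta_i$ are independent with mean $\tau$ and the other values of $f$ remain uniform. By the polynomial method [BBC+01], $F$ is a polynomial of degree $O(q+1)$. It satisfies $|F|\le1$ on $[-1,1]$, so Bernstein's inequality gives $F'(0)\le\deg F$. On the other hand,

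$$
F'(0)=\sum_i\mathbb E[\operatorname{sgn}(\widehat Z)\,\zeta_i]>\sqrt N/3 .
$$

Thus $q=\Omega(2^{n/4})$. ∎

We finish by checking that the dependence on $\kappa$ and $\epsilon$ in Theorem 2 is nearly optimal. As in [WSK+21], the reduction is from approximate counting.

**Proposition 1.** *For $\kappa\ge4$ and $\epsilon\le1/40$, estimating $v^*$ to error $\epsilon$ with probability $2/3$ requires $\Omega(\kappa/\epsilon)$ quantum calls, even when $J=H=1$.*

*Proof.* Let the source produce a bit $b$ that equals $1$ with probability $p$. An action $z$ at time $0$ pays $(z-1)^2+(\kappa bz/2)^2+z^2$. Then (2) holds, and

$$
v^*=1-\frac1{2+\kappa^2p/4}.
$$

The values at $p=4/\kappa^2$ and at $p=(1+40\epsilon)\,4/\kappa^2$ differ by more than $2\epsilon$. Implement the source by reading a random position of a long bit string. Distinguishing the two densities takes $\Omega(\epsilon^{-1}p^{-1/2})$ quantum queries [NW99]. ∎

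## 5 Conclusion

For linear-quadratic control with exogenous information and polynomially bounded gain, estimating the optimal value captures exactly the power of a quantum computer. The advantage is exponential in samples. It remains superpolynomial in time when the classical algorithm has the source code, unless BPP = BQP. Three questions remain.

1. Which information patterns allow a quantum computer to execute a near-optimal policy efficiently? Theorem 5 rules out delayed sharing with long delays.
2. Does two-agent delayed sharing remain BQP-hard when both the actions and the physical state have constant dimension? Our construction uses a state of polynomial dimension to couple distant times.
3. Can a superpolynomial advantage that survives the source code be combined with efficient execution, over an entire natural class of planning problems? Such an advantage could be checked by running episodes.

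## Appendix A: A Nearly Matching Classical Algorithm

We expand a polynomial approximation into moments and sample each moment, in the spirit of [GL22].

**Proposition 2.** *Assume (2) and let $\epsilon\in(0,1/2)$. A classical algorithm estimates $v^*$ to error $\epsilon$, with probability $2/3$, from $JH\,(2m)^{O(\kappa\log(1/\epsilon))}$ calls.*

*Proof.* Let $Y=M\Pi M^{\mathsf T}/\kappa^2$, whose spectrum lies in $[0,1]$. Lemma 1 gives $v^*=\langle y,(I+\kappa^2Y)^{-1}y\rangle$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put

$$
r(\tau)=\frac{\mathsf T_k(1-2\tau)}{\mathsf T_k(1+2/\kappa^2)},\qquad \chi(\tau)=\frac{1-r(\tau)}{1+\kappa^2\tau}.
$$

Since $r(-1/\kappa^2)=1$, the function $\chi$ is a polynomial. On $[0,1]$ we have $|r|\le2(1+2/\kappa)^{-k}$. So for some $k=O(\kappa\log(1/\epsilon))$, the number $\langle y,\chi(Y)y\rangle$ is within $\epsilon/2$ of $v^*$. The polynomial $\chi$ has degree less than $k$ and is bounded by $2$ on $[0,1]$. The absolute values of its coefficients therefore sum to $2^{O(k)}$.

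We construct an unbiased estimate $\hat y_l(\omega)$ of $(Y^ly)(\omega)$ recursively, starting from $\hat y_0=y$. For each action $i$, obtain $\omega_i$ from $\omega$ by resampling the transitions that $i$ does not observe. Set

$$
w[i]=\big(M(\omega_i)^{\mathsf T}\hat y_l(\omega_i)\big)[i],\qquad \hat y_{l+1}(\omega)=M(\omega)\,w/\kappa^2 .
$$

By induction, $|\hat y_l|\le m^{l/2}$, and computing $\hat y_l$ takes at most $(2m)^l$ episodes. Averaging $y(\omega)^{\mathsf T}\hat y_l(\omega)$ over $(2m)^{O(k)}\epsilon^{-2}$ independent trials estimates all $k$ moments to error $\epsilon\,2^{-O(k)}$, with probability $2/3$. Combining them gives the claim. ∎
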